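\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\begin{document}

\title{An Index Policy with a Uniform Relative Guarantee for the Uncertainty-of-Information of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the long-term average uncertainty of information (UoI) of $M$ independent, irreducible and aperiodic Markov sources that share $m$ erasure channels. Known asymptotic optimality results control an additive error, which can exceed the optimal UoI by any factor. We control the relative error. We construct in polynomial time an index policy whose sum-UoI is at most $1+C/\sqrt{m+J}$ times the lower bound $J$ given by Whittle's relaxation. The constant $C$ depends only on the number of states per source and on a lower bound for the transmission success probabilities. It does not depend on $M$ or on the transition matrices, which may all differ and may mix arbitrarily slowly. With these two parameters fixed, the policy is always within a constant factor of the optimum, and it is asymptotically optimal as soon as either $m$ or $J$ grows. We also show that any relaxed policy can be matched within a factor $1+C/\sqrt m$ for all sources simultaneously, and that the order $1/\sqrt m$ is the best possible. Finally, if the stationary probabilities are also bounded below by a constant, we give a polynomial-time approximation scheme for the largest achievable reduction of UoI, for all $M$ and $m$.
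\end{abstract}

\section{Introduction}
A monitor that tracks many processes over a few channels must decide which of its records to refresh. The age of information (AoI) \cite{KYG} judges a record by how old it is. The uncertainty of information (UoI) \cite{CLS,CL} judges it by the entropy of the current state given the record, and so takes its content into account. Chen and Liew \cite{CL} formulated UoI scheduling of finite-state Markov sources as a restless multi-armed bandit (RMAB) and proposed the gain index policy. Their Theorem 6 states that its average cost exceeds the optimum by $o(M)$ as $M\to\infty$, when $m/M$ is fixed and the sources fall into finitely many fixed classes.

An additive guarantee says little about a system that tracks its sources well. For example, take binary sources that flip with probability $q$ in each slot, and reliable channels. As $q\to0$, the optimal sum-UoI tends to zero for any $M$ and $m$. An error of even one bit then exceeds the optimum by an unbounded factor. The mixing times also diverge, so bounds that depend on them deteriorate. This paper gives a guarantee that is relative to the optimum and uniform over all transition matrices.

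\subsection{Literature Review}
The usual benchmark for an RMAB is Whittle's relaxation \cite{Wh}. Asymptotic optimality of the Whittle and Lagrangian index policies is proved under a global attractor hypothesis in \cite{WW,ABS}. Hong et al.\ \cite{FTVA,ID} dispensed with that hypothesis by using other policies, and obtained a total gap of $O(\sqrt M)$. The closest results for non-identical bandits are those of Zhang, Hong and Wang \cite{ZHW} and of Narasimha and Gast \cite{NG}. Their bounds are additive, of the same order, and involve mixing or ergodicity constants; the budget is proportional to $M$. Smaller gaps are known for identical bandits under non-degeneracy and local stability \cite{Hexp,H26}. These works treat finite state spaces, whereas a UoI bandit has infinitely many belief states.

Relative guarantees are known for other models. They include constant factors for weighted AoI \cite{Kad} and for hidden two-state bandits with linear rewards \cite{GMS}. They also include approximation schemes for data broadcast \cite{KSY} and recharging bandits \cite{KI}, in which only the age of a record matters. We know of no such guarantee for the UoI of general finite-state sources.

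We borrow several ideas. Letting the real system follow independently simulated relaxed policies is the method of \cite{FTVA}, and fixed priorities among bandits are used in \cite{ID,ZHW}. Serving a queue by waiting time plus a constant is Jackson's dynamic priority rule \cite{Ja}. Our approximation scheme treats a bounded number of exceptional sources separately, as do \cite{KSY,KI}. A coupling of a simulated and a real run, related to the one in that scheme, appears in \cite{LRM}.

\subsection{Main Results}
Let $J^{rel}$ be the optimal sum-UoI of the relaxation. Let $C$ depend only on the number $N$ of states and on a lower bound $\rho$ for the success probabilities. We propose the \emph{lag index policy} and prove the following.
\begin{itemize}
\item It can match any relaxed policy within a factor $1+C/\sqrt m$, source by source (Theorem \ref{thm:each}).
\item It attains a sum-UoI of at most $(1+C/\sqrt{m+J^{rel}})J^{rel}$ (Theorem \ref{thm:sum}). In the range $J^{rel}\le m$, the order of this bound cannot be improved (Proposition \ref{pro:lower}).
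\end{itemize}
In the setting of \cite[Theorem 6]{CL}, the gap is thus $O(\sqrt M)$. Neither the fixed classes nor the fixed ratio $m/M$ is needed, and the ratio to the optimum tends to one even for $m=1$ if $J^{rel}\to\infty$. For small systems the relaxation can be loose. Theorem \ref{thm:ptas} therefore approximates the true optimal reduction of UoI within $1-\epsilon$, assuming a constant lower bound on the stationary probabilities. We treat the average cost criterion only, and make no claim about the gain index policy itself.

The development has three steps. The first shows that saving a small fraction $\delta$ of the transmissions raises the UoI of each source by a factor of only $1+O(\delta)$. It rests on a doubling inequality for the entropy of a Markov chain. The second simulates the resulting single-source policies and queues their requests. The third shows that $O(1/\delta)$ sources wait in this queue, however slowly the sources mix.

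Section II states the problem. Section III studies a single bandit, Section IV defines the policy, and Section V proves its guarantees. Section VI presents the approximation scheme, and Section VII concludes.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $H$ for entropy in bits, and $\ell=\log_2N$. Distributions are row vectors, and $T^n_k$ is row $k$ of $T^n$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The letter $C$ denotes constants that depend only on $N$ and $\rho$ and may change between occurrences. Constants $C_p$ may also depend on $p$.

\section{Problem Statement}
\subsection{System Model}
The sources $S_i(t)$, $i\in[M]$, are independent, irreducible and aperiodic Markov chains on $[N]$, $N\ge2$. Source $i$ has transition matrix $T_i$ and stationary distribution $\omega_i$. An attempt by source $i$ succeeds independently with probability $\rho_i\ge\rho>0$. We put $w_i=1/\rho_i$. A success in slot $s$ is a \emph{delivery} and gives the monitor $S_i(s)$. If $s$ is the latest delivery before slot $t$, the belief $X_i(t)$ is row $S_i(s)$ of $T_i^{t-s}$. The costs of a policy $\pi$ are
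\[
J_i(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nEH(X_i(t)),\qquad
J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^MEH(X_i(t)).
\]

\subsection{RMAB Formulation}
Policies may be randomized and history-dependent. Let $1\le m<M$. A policy is \emph{feasible} if it makes at most $m$ attempts in every slot. It is \emph{relaxed} if the upper long-term average of its expected number of attempts is at most $m$. The infima of $J$ over these classes satisfy $J^{opt}\ge J^{rel}$. Because the actions do not affect the sources, we have the following facts.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[1.] A policy that learns the whole past path of a source at each delivery can be simulated by an ordinary policy, with the same law of actions and delivered states.
\item[2.] A policy designed for one initial belief can be run from any other, with the same average costs and attempt rates.
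\item[3.] Fix a source $S$. Let $\mathcal F_s$ be generated by its initial belief, its path up to slot $s$, and all randomness independent of it. If $\sigma'\le\sigma<t$ are stopping times, then
\[
EH\big(T^{t-\sigma}_{S(\sigma)}\big)\le EH\big(T^{t-\sigma'}_{S(\sigma')}\big),
\]
also conditionally on the independent randomness. The latest delivery of a policy before a given slot is a stopping time.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix I.
\end{IEEEproof}

From now on, deliveries disclose paths. By statement 3, idle channels can be filled without raising any cost. Our results therefore also hold when exactly $m$ attempts are required, as in \cite{CL}.

\section{Decomposition and the Single Bandit Problem}
\subsection{Relaxation and Decomposition}
Let $\delta_0\le\delta_1$ be the largest powers of two not exceeding $1/(16NM)$ and $1/(16N\sqrt m)$, respectively. Put $L=\lceil1/(\rho\delta_0^2)\rceil$, so that $M/(\rho L)\le\delta_0$.

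The \emph{truncated bandit} of source $i$ receives a sure, \emph{free} delivery once every $L$ slots. Its other deliveries are called \emph{paid}. Its state consists of the last delivered value, the age of that value (at most $L$), and a clock modulo $L$. Let $\cY_i$ be the polytope of stationary state-action frequencies of this finite Markov decision process. For $y\in\cY_i$, the mean UoI $c_i(y)$ and the attempt rate $r_i(y)$ are linear in $y$.

\begin{lemma}\label{lem:lp}
For any policy $\pi$ there are $y_i\in\cY_i$ such that $c_i(y_i)\le J_i(\pi)$ for all $i$, $\sum_ic_i(y_i)\le J(\pi)$, and $\sum_ir_i(y_i)$ is at most the average attempt rate of $\pi$.
\end{lemma}
\begin{IEEEproof}
Add the free deliveries and let $\pi$ ignore them. By Lemma \ref{lem:basic}, no cost increases. Each source is now a truncated bandit under history-dependent control. Any joint limit point of the expected empirical frequencies satisfies the balance equations and has the stated properties.
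\end{IEEEproof}

In particular,
\begin{equation}\label{eq:F}
F\triangleq\min\Big\{\sum_ic_i(y_i):\ y_i\in\cY_i,\ \sum_ir_i(y_i)\le m\Big\}\le J^{rel}.
\end{equation}

\subsection{The Single Bandit Problem}
We drop the source index in this part. The \emph{reference observer} of $y\in\cY$ starts from the state marginal of $y$ and draws its actions from the conditional frequencies of $y$. Its state process is stationary. Let $\hat X(t)$ be its belief, and let $h=\sum_k\omega(k)H(T_k)$ be the entropy rate. Given the clock, the mean of $\hat X(t)$ is invariant under $T^L$ and hence equals $\omega$. Concavity and the chain rule give
\begin{equation}\label{eq:h}
h\le c(y),\qquad E[H(\hat X(t)T^u)\mid\text{clock}]\le E[H(\hat X(t))\mid\text{clock}]+uh .
\end{equation}

A monitor can simulate the reference observer. We say that the source is \emph{behind} in slot $t$ if the observer had a delivery after the monitor's latest delivery and before $t$. The first such slot is the \emph{trigger}. While the source is not behind, the monitor knows the observer's state. When a delivery ends a period of being behind, the monitor replays the observer on the disclosed path. A \emph{follower} is a monitor whose decisions depend on the path only through the observer's actions and delivery times, as far as it has reconstructed them.

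\begin{lemma}\label{lem:follow}
Charge a follower $H(\hat X(t))$ in slot $t$ if the source is not behind, and $H(\hat X(a)T^{t-a})$ if it is behind with trigger $a$. Its expected UoI is at most its expected charge.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the follower's latest delivery before $t$, and $\sigma'$ the last reference delivery not after $\sigma$. The charge is $H(T^{t-\sigma'}_{S(\sigma')})$. We have $\sigma'>s$ exactly when the follower catches up with the first reference delivery after $s$ before slot $t$. Until it does so, its decisions use no value of the source after $s$. Hence $\sigma'$ is a stopping time, and Lemma \ref{lem:basic} applies.
\end{IEEEproof}

UoI need not be monotone or concave in the age. Its cumulative sum $G_k(n)=\sum_{u=1}^nH(T_k^u)$ nevertheless grows in a controlled way, uniformly in $T$.

\begin{lemma}\label{lem:double}
For all $k$ and all integers $n\ge4N$ and $q\ge1$, $G_k(qn)\le37N\ell q^2G_k(n)$.
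\end{lemma}
\begin{IEEEproof}
See Appendix I.
\end{IEEEproof}

This inequality bounds the price of saving transmissions.

\begin{lemma}\label{lem:save}
If $\sum_ir_i(y_i)\le m$ and $0<\delta\le1/(16N)$, there are $y_i^\delta\in\cY_i$ with
\[
\sum_ir_i(y_i^\delta)\le(1-2\delta)m,\qquad c_i(y_i^\delta)\le(1+C\delta)c_i(y_i)\quad\text{for all }i.
\]
\end{lemma}
\begin{IEEEproof}
We postpone each request for as long as the interval that preceded it, so that a fixed fraction of the requests merge. See Appendix I.
\end{IEEEproof}

\section{The Lag Index Policy}
\subsection{The Policy}
For $\delta\in[\delta_0,\delta_1]$, put $\tau=1/(\delta^2m)$. Then $1\le\tau\le L$.

\begin{definition}[Plan]
A \emph{plan} consists of $\delta\in[\delta_0,\delta_1]$ and $y_i\in\cY_i$ with $\sum_ir_i(y_i)\le(1-2\delta)m$, subject to the following condition. From any state in the support of $y_i$, and for any $n$, the reference observer has at most $1024N^2(1+n/\tau)$ expected deliveries in the next $n$ slots.
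\end{definition}

The last condition is automatic for $\delta=\delta_1$, since then $\tau\le1024N^2$. In any plan, the reference delivery rates $f_i\le\rho_ir_i(y_i)+1/L$ satisfy
\begin{equation}\label{eq:load}
\sum_iw_if_i\le(1-2\delta)m+\delta_0\le(1-\delta)m .
\end{equation}

\begin{definition}[Lag Index Policy]
Given a plan, simulate independent reference observers. Draw, once, independent bonuses $b_i$ uniform on $[0,\tau/\delta]$. In slot $t$:
\begin{itemize}
\item a source that is behind with trigger $a_i$ is eligible, with index $b_i+t-a_i$;
\item a source that is not behind is eligible if its observer makes an attempt, and its index is then $b_i$.
\end{itemize}
The $m$ eligible sources with the largest indices are served, or all of them if there are fewer. If a source is served while not behind, its observer uses the outcome of the real attempt. All other reference outcomes are drawn privately.
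\end{definition}

The policy is feasible and is a follower for each source. The reference processes are stationary, mutually independent, and independent of the bonuses. Attempts made while behind have outcomes independent of these processes. By Lemma \ref{lem:basic}, we may assume that the monitor starts with the observers' beliefs.

\subsection{Computing a Plan}
When the sum-UoI is much larger than $m$, a slack smaller than $\delta_1$ is preferable. Let $\phi$ be the piecewise linear interpolation of $1/\delta$ at the powers of two. It is convex, and $1/\delta\le\phi(\delta)\le2/\delta$. For a constant $A\ge4\ell$, to be fixed in Section V, consider the linear program
\begin{equation}\label{eq:P}
\min\ \sum_ic_i(y_i)+A\phi(\delta)\quad\text{s.t.}\quad y_i\in\cY_i,\quad\delta\in[\delta_0,\delta_1],\quad\sum_ir_i(y_i)\le(1-2\delta)m .
\end{equation}

\begin{lemma}\label{lem:plan}
Every optimal solution of \eqref{eq:P} is a plan.
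\end{lemma}
\begin{IEEEproof}
See Appendix II.
\end{IEEEproof}

All the programs above have size polynomial in $M$, $N$ and $1/\rho$. For rational data, the entropies can be rounded to relative accuracy $\delta_0/L$, which affects only the constants below. Plans are thus computed offline in polynomial time.

\section{Asymptotic Optimality}
\subsection{Backlog and Delay}
Let $B(t)$ be the number of sources that are behind in slot $t$. Let $\cR_i$ be the $\sigma$-field generated by the entire path and reference process of source $i$.

\begin{proposition}\label{pro:queue}
For any plan, $\|B(t)\|_p\le C_p/\delta$ for all $t$ and $p\ge1$. If $\delta=\delta_1$, the same holds conditionally on $\cR_i$ and $b_i$, for each $i$.
\end{proposition}
\begin{IEEEproof}
See Appendix III.
\end{IEEEproof}

Slowly mixing sources can overload the channels for arbitrarily long periods. The bonuses handle this case. They concentrate the waiting on a few sources, whose repeated requests then merge. The conditional bound lets us describe the delay seen by one source.

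\begin{lemma}\label{lem:delay}
Let $\delta=\delta_1$ and $u\ge1$. Given $\cR_i$, the probability that source $i$ is behind in slot $a+u$ with trigger $a$ is at most $C\delta_1u^{-3}$ if the reference delivery in slot $a$ is paid. It is at most $Cu^{-3}$ if that delivery is free.
\end{lemma}
\begin{IEEEproof}
See Appendix III.
\end{IEEEproof}

\subsection{The Relative Guarantees}
\begin{theorem}\label{thm:each}
For every relaxed policy $\pi'$ there is a lag index policy $\pi$ with
\[
J_i(\pi)\le\Big(1+\frac C{\sqrt m}\Big)J_i(\pi')\qquad\text{for all }i\in[M],
\]
where $C$ depends only on $N$ and $\rho$.
\end{theorem}
\begin{IEEEproof}
Lemmas \ref{lem:lp} and \ref{lem:save} give a plan with $\delta=\delta_1$ and $c_i(y_i)\le(1+C\delta_1)J_i(\pi')$. Fix a source and write $c=c_i(y_i)$.

Let $e(j)$ be the mean reference UoI at clock value $j$, where $j=0$ marks the free slots. By Lemma \ref{lem:basic} and \eqref{eq:h}, $e(0)\le e(-u)+uh$. Average this over $0\le u<\lceil\sqrt L\rceil$ and use $\sum_je(j)=Lc$ and $h\le c$. The result is $e(0)\le2\sqrt L\,c$. Lemmas \ref{lem:follow} and \ref{lem:delay} and \eqref{eq:h} now give
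\begin{equation}\label{eq:each}
J_i(\pi)\le c+\sum_{u\ge1}Cu^{-3}\Big[\delta_1(c+uh)+\frac{e(0)+uh}L\Big]\le(1+C\delta_1)c,
\end{equation}
because $1/\sqrt L\le\delta_1$. Finally, $\delta_1\le1/\sqrt m$.
\end{IEEEproof}

Given attainable targets for the $J_i$, the plan is found by linear programming. The same factor is therefore achieved in polynomial time for any nonnegatively weighted sum of the $J_i$, and for their maximum.

\begin{theorem}\label{thm:sum}
For all $M$ and $m$ and all sources as in Section II, one can compute in polynomial time a lag index policy $\pi$ with
\[
J^{rel}\le J^{opt}\le J(\pi)\le\Big(1+\frac C{\sqrt{m+J^{rel}}}\Big)J^{rel},
\]
where $C$ depends only on $N$ and $\rho$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $F<m$. Take the plan with $\delta=\delta_1$ and the least total cost. Lemma \ref{lem:save} and \eqref{eq:each} give $J(\pi)\le(1+C/\sqrt m)F$.

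Now suppose that $F\ge m$. By Proposition \ref{pro:queue}, there is $A\ge4\ell$, depending only on $N$ and $\rho$, such that $\ell EB(t)\le A/\delta$ for every plan. Use the solution of \eqref{eq:P} with this $A$. Each charge in Lemma \ref{lem:follow} is at most $\ell$, so
\begin{equation}\label{eq:val}
J(\pi)\le\sum_ic_i(y_i)+A/\delta\le\text{the value of \eqref{eq:P}}.
\end{equation}
By Lemma \ref{lem:save}, this value is at most $(1+C\delta')F+2A/\delta'$ for each $\delta'\in[\delta_0,\delta_1]$. Take $\delta'=\max\{\delta_0,\delta_1\sqrt{m/F}\}$. Since $\delta_0F\le\delta_0M\ell\le1$, we get $J(\pi)\le F+C\sqrt F$.

In both cases $J(\pi)\le F+CF/\sqrt{m+F}$. The right side increases with $F$, and $F\le J^{rel}$.
\end{IEEEproof}

\subsection{Discussion}
Since $J^{rel}\le M\ell$, Theorem \ref{thm:sum} gives a per-source gap of $O(1/\sqrt M)$ for every $m$. The next result shows that the order $1/\sqrt m$ is exact at every scale $J^{rel}\le m$, and that $C$ must depend on $N$.

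\begin{proposition}\label{pro:lower}
For every $m$, every odd $N\ge5$ and every $\eta\in(0,1]$, there is a system with reliable channels in which $J^{rel}=\eta m$ and
\[
J^{opt}\ge\Big(1+\sqrt{\frac{N-1}{32m}}\Big)J^{rel}.
\]
\end{proposition}
\begin{IEEEproof}
Let $n=N-1$ and $M=mn$. Each source has states $0,\dots,n$ and moves from $j\ge1$ to $j-1$. From $0$ it moves to $n-2$, $n-1$, $n$ with probabilities $q$, $1-2q$, $q$, chosen to have entropy $\eta$. Then $\omega(j)=1/n$ for $j\le n-2$, and $h=\eta/n$. Observing a source just after each visit to $0$ uses rate $1/n$ and attains the lower bound $h$. Hence $J^{rel}=\eta m$.

Consider a feasible policy with a stationary start. To bound its UoI in slot $t$ from below, reveal all states of slot $t-n/2-1$. A source that was in state $n/2$ contributes $\eta$ whatever the policy does, and there are $m$ such sources on average. A source in a lower state contributes $\eta$ unless it is observed in the intervening $n/2$ slots. The number $K$ of these sources is binomial with parameters $M$ and $1/2$, and at most $M/2$ of them can be observed. Thus $J^{opt}\ge\eta(m+E(K-M/2)^+)$.

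A sum of $M$ independent random signs has mean absolute value at least $\sqrt{M/2}$ \cite{Sz}. Hence $E(K-M/2)^+\ge\sqrt{M/32}$, which gives the claim.
\end{IEEEproof}

\section{An Approximation Scheme}
By Proposition \ref{pro:lower}, comparison with the relaxation cannot certify near-optimality in small systems. We now compare with the optimum itself. Let $H_0=\sum_iH(\omega_i)$ be the cost of never transmitting. Let $I(\pi)=H_0-J(\pi)$ be the reduction of UoI achieved by $\pi$, and put $I^{opt}=H_0-J^{opt}$.

\begin{theorem}\label{thm:ptas}
Fix $\epsilon,\kappa,\rho>0$, and suppose that $\omega_i(k)\ge\kappa$ for all $i$ and $k$. For all $M$ and $m$, a feasible policy with $I(\pi)\ge(1-\epsilon)I^{opt}$ can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
One of three policies works: a static assignment, the lag index policy, or an optimal policy for a constant horizon, restarted periodically. See Appendix IV.
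\end{IEEEproof}

The degree of the polynomial depends on $\epsilon$, $\kappa$ and $\rho$. The assumption does not restrict mixing times. For instance, it holds for all doubly stochastic sources with $\kappa=1/N$.

\section{Conclusion}
We gave a relative guarantee for average-cost UoI scheduling that is uniform in the number of sources and in their transition matrices. It has three ingredients:
\begin{itemize}
\item[1.] A doubling inequality shows that spare capacity is cheap.
\item[2.] A linear program selects the amount of spare capacity and the single-source policies.
\item[3.] An index built from waiting times keeps the monitor close to these policies.
\end{itemize}
We do not know whether Theorem \ref{thm:sum} is tight for fixed $N$ when $J^{rel}$ is much larger than $m$. It also remains open whether Theorem \ref{thm:ptas} holds without the bound $\kappa$, or for $J$ in place of $I$.

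\section*{Appendix I}
\subsection*{A. Proof of Lemma \ref{lem:basic}}
1) Given the history, the sources are independent, and each continues from its last delivered state. Given also a newly delivered state, the intermediate path is a Markov bridge. The monitor samples this bridge. By induction over the slots, the joint law is that of true disclosure.

2) We use Doeblin's coupling. Start a surrogate path from the desired law. Let it move independently of the source until the two meet, and with the source afterwards. Deliveries disclose the surrogate, so the policy can be run on it. The meeting time is almost surely finite. The two beliefs agree from the next delivery on, and both tend to $\omega$ if there is no such delivery. Bounded convergence gives the claim.

3) By concavity, $s\mapsto H(T^{t-s}_{S(s)})$ is a supermartingale, so optional stopping applies. A policy sees no value after slot $s$ until its first delivery after $s$. Whether that delivery occurs before a given slot is therefore $\mathcal F_s$-measurable. \hfill$\blacksquare$

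\subsection*{B. Proof of Lemma \ref{lem:double}}
Write $H_s=H(T_k^s)$ and $\bar H=G_k(n)/n$. Let $k_s$ be a most likely state under $T_k^s$. Its probability is at least $2^{-H_s}\ge1-H_s$. The entropy $H_{s+u}$ lies between $\sum_jT^s(k,j)H(T_j^u)$ and this sum plus $H_s$. Therefore
\begin{equation}\label{eq:mode}
|H_{s+u}-H(T^u_{k_s})|\le(1+\ell)H_s\le2\ell H_s,\qquad u\ge0 .
\end{equation}
At least $n/2$ times $s\in[n]$ have $H_s\le2\bar H$, and at least $n/(2N)$ of these share the same $k_s$. Two of them, $s$ and $s+d$, have $d\ge n/(2N)-1\ge n/(4N)$. By \eqref{eq:mode}, $|H_{t+d}-H_t|\le8\ell\bar H$ for all $t\ge s$.

Cover $[s,qn]$ by at most $4Nq$ blocks $[s+jd,s+(j+1)d)$ with $0\le jd<qn$. The sum of $H_t$ over block $j$ is at most $G_k(n)+8\ell\bar Hjd\le(1+8\ell q)G_k(n)$. The times before $s$ add at most $G_k(n)$. Summing proves the lemma. \hfill$\blacksquare$

\subsection*{C. Proof of Lemma \ref{lem:save}}
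Fix a source and its frequencies $y$. Regard a free delivery as a third action, and sum $y$ over the clock. The resulting frequencies define a stationary observer whose state is only the last value and its age. It has cost $c(y)$ and delivery rate at most $\rho_ir(y)+1/L$. Lemma \ref{lem:follow} applies to it unchanged.

Let $t_j$ be its delivery times, and $n_j=t_j-t_{j-1}$. The following follower draws all reference outcomes privately. After a trigger $t_j$, it waits until slot $t_j+n_j$ and then attempts until it succeeds. It makes no other attempts.

\emph{Rate.} For each $k$, the lengths of the intervals that start from value $k$ are i.i.d. Some value starts at least $n/N$ of the first $n$ intervals. By the strong law, asymptotically at least half of these are no longer than the previous one with that value. Between each such pair there is an index $j$ with $n_{j+1}\le n_j$. Hence there are at least $n/(2N)-o(n)$ such indices.

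For such an index, $t_j$ and $t_{j+1}$ are not both triggers. So at most $(1-1/(4N))n+o(n)$ of the first $n$ deliveries are triggers. A trigger causes $w_i$ attempts on average. The attempt rate is thus at most $(1-1/(4N))(r(y)+1/(\rho L))$.

\emph{Cost.} Let $t_j$ be a trigger, $k=S(t_{j-1})$, and $g$ the number of attempts it causes. The variable $g$ is geometric and independent of the reference process. By Lemma \ref{lem:double}, the charges while behind sum to at most
\[
G_k(2n_j+g)\le G_k\big((2+g)\max\{n_j,4N\}\big)\le C(2+g)^2\big(G_k(n_j)+G_k(4N)\big).
\]
Summed over all $j$, the terms $G_k(n_j)$ average to $c(y)$ per slot. The terms $G_k(4N)$ average to at most $\sum_k\omega(k)G_k(4N)\le(4N)^2h$. By Lemma \ref{lem:follow} and \eqref{eq:h}, the follower's cost is at most $Cc(y)$.

Apply Lemma \ref{lem:lp} to these followers. We obtain $y_i'$ with $c_i(y_i')\le Cc_i(y_i)$ and
\[
\sum_ir_i(y_i')\le\Big(1-\frac1{4N}\Big)(m+\delta_0)\le\Big(1-\frac1{8N}\Big)m .
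\]
Take $y_i^\delta=(1-16N\delta)y_i+16N\delta y_i'$. \hfill$\blacksquare$

\section*{Appendix II}
\subsection*{Proof of Lemma \ref{lem:plan}}
We may assume $\delta<\delta_1$. Let $\lambda$ be an optimal multiplier of the rate constraint. The right derivative of $\phi$ at $\delta$ is at most $-1/(2\delta^2)$. Optimality in $\delta$ gives $2\lambda m\ge A/(2\delta^2)$, and hence $\lambda\ge\ell\tau$.

Each $y_i$ minimizes $c_i+\lambda r_i$ on $\cY_i$. By duality there are a number $g^*$ and a function $v$ such that, for each state $s$ with UoI $H(s)$ and each action $u\in\{0,1\}$,
\begin{equation}\label{eq:dual}
H(s)+\lambda u+E[v(s')\mid s,u]-v(s)\ge g^*,
\end{equation}
with equality on the support of $y_i$. Here $s'$ is the next state.

Start the reference observer in a state of the support. Compare it with a second observer that has the same initial state and the same channel outcomes. The second observer is silent for $n$ slots and then attempts until it succeeds. It then replays the first observer and copies its actions.

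After the next free delivery, the two are in the same state. Sum \eqref{eq:dual} up to this integrable stopping time. It follows that the expected total of $H+\lambda u$ is no larger for the first observer than for the second.

During the copying phase their attempts agree, and by Lemma \ref{lem:basic} the second has no larger expected UoI. Before that phase, the second pays at most $\ell(n+w_i)+\lambda w_i$ on average. The first therefore makes at most $(n+w_i)/\tau+w_i$ expected attempts in the first $n$ slots. Its expected number of deliveries is at most
\[
(n+1)/\tau+1+(1+n/L)\le4(1+n/\tau).
\]
This proves the lemma. \hfill$\blacksquare$

\section*{Appendix III}
\subsection*{A. Proof of Proposition \ref{pro:queue}}
Extend the stationary reference processes to all integer times. Before slot 1, no source is eligible. Fix a power of two $W\ge\tau$, and put $x=W/\tau\ge1$, so that $mW=x/\delta^2$. With $\Theta=x^3/(\rho\delta)$, we show that for every $p$,
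\begin{equation}\label{eq:tail}
\Pr\{B(t)>2\Theta\}\le C_px^{-p}.
\end{equation}
The smallest such $x$ is less than $2$, so summing over $W$ gives the moment bounds.

\emph{Step 1: The urgent sources.}
Call an eligible source \emph{urgent} if its index is at least $2W$. Source $i$ is urgent after waiting $d_i=\lceil(2W-b_i)^+\rceil$ slots. Call it \emph{batched} if $d_i\ge W$. Then
\[
\Pr\{d_i\ge W\}\ge\min\{1,x\delta\},\qquad\Pr\{d_i>0\}\le2x\delta .
\]
Let $\cQ(t)$ be the set of sources that are urgent and behind, and put $V(t)=\sum_{i\in\cQ(t)}w_i$.

A source with $d_i=0$ \emph{arrives} in slot $t$ if it has a reference delivery while not behind. A source with $d_i>0$ arrives in slot $t$ if it belongs to $\cQ(t+1)\setminus\cQ(t)$. Let $U(t)$ be the total weight $\sum w_i$ of the arrivals in slot $t$. Let $U^\circ(t)$ be the part due to free deliveries or to sources with $d_i>0$.

A slot is \emph{full} if at least $m$ sources are urgent. In a full slot only urgent sources are served. In any other slot all of them are served, so paid arrivals with $d_i=0$ leave at once. Since $|\cQ(t)|\ge\rho V(t)$,
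\begin{equation}\label{eq:slot}
V(t+1)-V(t)\le\begin{cases}U(t)-m+\zeta(t),&t\text{ full},\\U^\circ(t)-\rho V(t)+\zeta(t),&\text{otherwise}.\end{cases}
\end{equation}
Here $\zeta(t)$ is the sum of $1-w_i\mathbf1\{i\text{ succeeds}\}$, taken over the served sources in the first case and over $\cQ(t)$ in the second. It consists of at most $m$ bounded martingale differences.

\emph{Step 2: Arrivals in an interval.}
An arrival in slot $t$ comes from a reference delivery in slot $t-(d_i-1)^+$. Arrivals of a batched source are more than $W$ slots apart. For an interval $\cI$ with $|\cI|\le W$, let $K_i$ count the reference deliveries in $\cI-(d_i-1)^+$. Then
\[
\sum_{t\in\cI}U(t)\le Z(\cI)\triangleq\sum_{i\text{ not batched}}w_iK_i+\sum_{i\text{ batched}}w_i\min\{K_i,1\}.
\]
The terms are independent across sources. By stationarity, the law of $K_i$ does not depend on $b_i$.

After any slot, the conditional mean number of further deliveries in the interval is at most $\mu=2048N^2x$. As in Khas'minskii's lemma, we count ordered tuples of deliveries by successive conditioning. With $K=K_i$ and $k^+=E(K-1)^+$, this gives
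\[
E\binom Kj\le\mu^{j-1}EK,\qquad E\binom{(K-1)^+}j\le\mu^{j-1}k^+,\qquad j\ge1 .
\]
The second bound counts tuples that avoid the first delivery. By Pascal's rule, $E\binom Kj\le2\mu^{j-1}k^+$ for $j\ge2$. For $\alpha=e^{sw_i}-1$ with $0<\alpha\mu\le1/2$, we obtain
\begin{align}
Ee^{sw_iK}-1&\le\alpha(1+2\alpha\mu)EK,\label{eq:m1}\\
Ee^{sw_iK}-1&\le\alpha EK+4\alpha^2\mu k^+.\label{eq:m2}
\end{align}
Also, for every $s$,
\begin{equation}\label{eq:m3}
Ee^{sw_i\min\{K,1\}}-1=\alpha EK-\alpha k^+ .
\end{equation}

\emph{Step 3: Three estimates for a window.}
Let $\cW$ be a window of $W$ slots.

First take $s=\delta/C$, with $C$ so large that $4\alpha\mu\le x\delta$ and $\alpha\le(1+\delta/4)sw_i$. If $x\delta<1$, average \eqref{eq:m2} and \eqref{eq:m3} over the bonus. The terms in $k^+$ then have a nonpositive sum. If $x\delta\ge1$, all sources are batched and \eqref{eq:m3} suffices. In both cases, \eqref{eq:load} gives $\ln Ee^{sZ(\cW)}\le s(1-3\delta/4)mW$. Hence
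\[
R_1\triangleq\big(Z(\cW)-(1-3\delta/4)mW\big)^+\quad\text{satisfies}\quad\|R_1\|_p\le C_p/\delta .
\]

Second, by the maximal form of Azuma's inequality,
\[
R_2\triangleq\max_{\cI\subseteq\cW}\Big|\sum_{t\in\cI}\zeta(t)\Big|\quad\text{satisfies}\quad\|R_2\|_p\le C_p\sqrt{mW}=C_p\sqrt x/\delta,
\]
also conditionally on the history before $\cW$.

Third, let $Z'(\cI)=Z(\cI)-(1-\delta)m|\cI|$. By \eqref{eq:m1}, $\ln Ee^{sZ'(\cI)}\le Cxs^2m|\cI|$ for $0<s\le1/(Cx)$. Split $\cW$ into $2^j\le W$ equal intervals, and take $s_j=2^{j/4}\delta/(Cx^2)$. This choice is allowed because $2^j\le x/\delta^2$, and it makes the last bound at most $C$. The maximum of $Z'(\cI)^+$ over these intervals thus has $L^p$ norm at most $C_p2^{j/p}/s_j$.

Let $\Xi$ be twice the sum of these maxima over $j$. For $p\ge8$ we get $\|\Xi\|_p\le C_px^2/\delta$. Any subinterval of $\cW$ is a disjoint union of dyadic intervals, at most two of each length. So $\sum_{t\in\cI}U(t)\le(1-\delta)m|\cI|+\Xi$ for all $\cI\subseteq\cW$.

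Let $Z^\circ$ be $\sum_{i:d_i>0}w_iK_i$ for the window, plus the total weight of its free deliveries. It bounds $\sum_{t\in\cW}U^\circ(t)$, and its mean is at most $2x\delta mW+\delta_0W\le3x^2/\delta$. A source has at most $2x$ free deliveries in $\cW$. Together with \eqref{eq:m1} at $s=1/(Cx)$, this gives $\|Z^\circ\|_p\le C_px^2/\delta$. Thus
\[
R_3\triangleq\Xi+Z^\circ\quad\text{satisfies}\quad\|R_3\|_p\le C_px^2/\delta .
\]

\emph{Step 4: Drift.}
Let $V_0$ and $V_1$ be the values of $V$ at the start of $\cW$ and just after it. Put $\gamma=\delta mW/4=x/(4\delta)$. If all slots are full, \eqref{eq:slot} gives $V_1\le V_0-2\gamma+R_1+R_2$.

Otherwise, cut $\cW$ just before each slot that is not full. The initial piece raises $V$ by at most $R_2+R_3$. Each later piece takes a value $V$ to at most $(1-\rho)V+R_2+R_3$. So $V_1\le(1-\rho)V_0+(R_2+R_3)/\rho$.

Since $\rho\Theta/2\ge\gamma$, both cases give
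\begin{equation}\label{eq:drift}
V_1\le\max\{V_0,\Theta\}-\gamma+\Gamma+\Gamma',
\end{equation}
where
\[
\Gamma=\Big(R_1-\frac\gamma2\Big)^++\Big(\frac{R_3}\rho-\frac{\rho\Theta}4\Big)^+,\qquad
\Gamma'=\Big(R_2-\frac\gamma2\Big)^++\Big(\frac{R_2}\rho-\frac{\rho\Theta}4\Big)^+ .
\]
Each threshold exceeds the corresponding scale in Step 3 by a factor of order at least $\sqrt x$, and $\Theta\le Cx^2\gamma$. Hence $\|\Gamma\|_2$ and $\|\Gamma'\|_2$ are at most $C_p\gamma x^{-p}$ for every $p$. The bound on $\Gamma'$ also holds conditionally on the past.

Tile the time before $t$ by windows and iterate \eqref{eq:drift}. If $V(t)>\Theta$, then for some $n$ the average of $\Gamma$ or of $\Gamma'$ over the last $n$ windows exceeds $\gamma/2$.

The variables $\Gamma$ depend only on the reference processes and the bonuses, so they form a stationary sequence. For a stationary nonnegative sequence, the maximal ergodic inequality \cite{Du} bounds the probability that some initial average exceeds $a$ by the mean divided by $a$. The first event therefore has probability at most $C_px^{-p}$.

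In the second event, the average of $\Gamma'$ exceeds $\gamma/4$ for some $n$ that is a power of two. We may assume that $x$ is large enough for the conditional means of $\Gamma'$ to be at most $\gamma/8$, since \eqref{eq:tail} is trivial for bounded $x$. Chebyshev's inequality for martingales bounds the probability by $\sum_nC_px^{-p}/n\le C_px^{-p}$, where $n$ runs over the powers of two.

Finally, a source that is behind but not urgent has $d_i>0$ and a reference delivery in the last $2W$ slots. The number of sources with these two properties is a sum of independent indicators with mean at most $4x^2/\delta$. It exceeds $\Theta$ with probability at most $C_px^{-p}$. As $|\cQ(t)|\le V(t)$, we obtain \eqref{eq:tail}.

\emph{Step 5: Conditioning on one source.}
Let $\delta=\delta_1$, and condition on $\cR_i$ and $b_i$. Omit source $i$ from $Z$ and $Z^\circ$. Whenever it contributes to $\zeta$ while not behind, move that term, which is at most $1$, into $U$. The remaining terms of $\zeta$ are still martingale differences.

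Source $i$ now contributes at most $2/\rho$ to $U$ in each slot. If it is batched, it contributes at most $1/\rho$ in each window. Its contribution over $\cI\subseteq\cW$ is therefore at most $\delta m|\cI|/4+1/\rho$, provided that $\delta m\ge8/\rho$ or $x\delta\ge1$.

Under this proviso, Step 4 holds after adding $1/\rho$ to $R_1$ and $x/\delta+2/\rho$ to $R_3$. These changes preserve the bounds of Step 3. The last count in Step 4 changes by at most one. If $\delta m<8/\rho$, then $m\le C$ and $1/\delta\le C$, so it is enough to have \eqref{eq:tail} for $x\ge1/\delta$. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{lem:delay}}
Condition on $\cR_i$ and $b_i$, and put $\beta=\tau/\delta$. Here $\tau\le C$, and $1/\delta$ and $\beta$ are both of order $\sqrt m$. We claim that, in any given slot, source $i$ is eligible with index $z$ and not served with probability at most $C_p(1+z)^{-p}$.

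Suppose that $z\le2\beta$. Let $K$ count the other sources whose observers attempt in this slot and whose bonuses are at least $z$. It is a sum of independent indicators with mean at most $m-zm/(2\beta)\le m-z\sqrt m/C$. If $i$ is not served, then $B(t)+K\ge m$. Both $B(t)$ and $K-EK$ have $L^p$ norm at most $C_p\sqrt m$, so the claim follows from Markov's inequality.

Suppose that $z>2\beta$, and let $t'$ be the slot $\lfloor z/2\rfloor$ slots earlier. In slot $t'$, source $i$ was already behind, with index above $\beta$. From then on no source can overtake it. It has therefore not been served since $t'$, and all $m\lfloor z/2\rfloor$ attempts went to sources that were ahead of it in slot $t'$. These attempts produced at most $B(t')$ successes. The claim follows from Proposition \ref{pro:queue} and a Chernoff bound.

Now let $i$ be behind in slot $a+u$ with trigger $a$. In the preceding $\lfloor u/2\rfloor$ slots its index was at least $u/2$. Either it was not served in one of these slots, or all its attempts in them failed. The probability is thus at most $Cu^{-6}$, which covers free deliveries.

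If the delivery is paid, the source was also eligible and not served in slot $a$. The probability is then at most
\[
C\min\{u^{-6},(1+b_i)^{-4}\}\le Cu^{-3}(1+b_i)^{-2}.
\]
Averaging over $b_i$ gives at most $Cu^{-3}/\beta\le C\delta_1u^{-3}$. \hfill$\blacksquare$

\section*{Appendix IV}
\subsection*{Proof of Theorem \ref{thm:ptas}}
Assume a stationary start and $\epsilon<1$, and note that $N\le1/\kappa$. It suffices to achieve the factor $1-2\epsilon$. The reduction of UoI in slot $t$ is $\sum_iED(X_i(t)\|\omega_i)$, where $D$ is relative entropy. Define
\[
\Delta_i(n)=\max_k\|(T_i^n)_k-\omega_i\|_1,\qquad\iota_i(n)=\sum_k\omega_i(k)D((T_i^n)_k\|\omega_i),
\]
where $\|\cdot\|_1$ is here the vector norm. Both are nonincreasing in $n$, and $\Delta_i$ is submultiplicative. Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}\label{eq:pin}
\kappa\Delta_i(n)^2/2\le\iota_i(n)\le\max_kD((T_i^n)_k\|\omega_i)\le\Delta_i(n)^2/\kappa .
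\end{equation}
Call source $i$ \emph{weak} if $\Delta_i(1)\le\epsilon\kappa/4$, and \emph{strong} otherwise.

\emph{Case 1: At most $\epsilon m$ sources are strong.}
The belief of a weak source is entrywise at most $(1+\epsilon/4)\omega_i$. By \eqref{eq:pin}, $\sum_{n\ge2}\iota_i(n)\le\epsilon^2\iota_i(1)/4$. An attempt on a weak source thus contributes at most $(1+\epsilon)\rho_i\iota_i(1)$ in expectation over all later slots. A dedicated channel yields at least $\rho_i\iota_i(1)$ per slot.

Give each strong source its own channel, which is optimal for that source by Lemma \ref{lem:basic}. Give the other channels, at least $(1-\epsilon)m$ of them, to the weak sources with the largest $\rho_i\iota_i(1)$. The ratio to $I^{opt}$ is at least $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.

Outside Case 1, dedicating channels to strong sources shows that $I^{opt}\ge c_0m$, where $c_0=\rho\kappa^3\epsilon^3/32$. Put $I'=H_0-F\ge I^{opt}$.

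\emph{Case 2: $I'\ge K_0$, for a sufficiently large constant $K_0=K_0(\epsilon,\kappa,\rho)$.}
Mix the minimizer of \eqref{eq:F} with the frequencies of never attempting. This bounds the value of \eqref{eq:P} by $F+2\delta'I'+2A/\delta'$ for every $\delta'\in[\delta_0,\delta_1]$. Take $\delta'=\max\{\delta_0,\delta_1\sqrt{m/(m+I')}\}$. Inequality \eqref{eq:val} holds whatever the value of $F$, so the lag index policy has
\[
I(\pi)\ge I'-C\sqrt{m+I'}\ge I'-C\sqrt{(1+1/c_0)I'}\ge(1-\epsilon)I^{opt}.
\]

\emph{Case 3: $c_0m\le I^{opt}\le I'<K_0$.}
Now $m$ is bounded, and a small additive error suffices. Put $n_0=\lceil8K_0/(\rho\kappa)\rceil$. Call source $i$ \emph{slow} if $\Delta_i(n_0)>1/2$, and \emph{fast} otherwise. There are fewer than $n_0$ slow sources. Indeed, by \eqref{eq:pin}, round robin on $n_0$ of them would yield more than $n_0\rho\kappa/8\ge K_0$.

We claim that for each $\eta>0$ there is a horizon $\Lambda$, depending only on $\eta,\epsilon,\kappa,\rho$, with the following property. Some $\Lambda$-slot policy that starts without information has mean reduction at least $I^{opt}-\eta$ per slot.

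The claim proves the theorem. There are at most $((M+1)(N+1))^{m\Lambda}$ histories of length $\Lambda$, so dynamic programming finds the best such policy, to any fixed accuracy, in polynomial time. Repeat it, ignoring earlier blocks when making decisions. All blocks have the same law, and the earlier observations can only lower the expected UoI.

To prove the claim, take a nearly optimal policy $\pi^*$, integers $n_1$ and $n_2$, and a large $\Lambda$. Put $v=\lfloor\sqrt\Lambda\rfloor>n_2$. Shift time so that the mean reduction of $\pi^*$ over $(v+n_1,\Lambda]$ is as close to $I^{opt}$ as desired, or larger. The block policy acts as follows.
\begin{itemize}
\item In slots $1,\dots,n_2$ it probes the slow sources in turn. Except with probability $n_0(1-\rho)^{\lfloor n_2/n_0\rfloor}$, it learns all their states of slot $1$. This event depends only on the channel outcomes, and we condition on it.
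\item It privately draws paths $\tilde S_i$ and a run of $\pi^*$ up to slot $n_2$, conditioned on $\tilde S_i(1)=S_i(1)$ for the slow sources.
\item After slot $n_2$, each $\tilde S_i$ moves independently of $S_i$ until they meet, and with $S_i$ afterwards. The policy executes the decisions of $\pi^*$. Each delivery discloses the value of $\tilde S_i$ that $\pi^*$ needs.
\end{itemize}
The simulated run has exactly the law of a run of $\pi^*$. Call it \emph{bad} if some slow source, or some fast source selected in $(n_2,\Lambda]$, has not met its copy in $(n_2,v]$.

For a slow source, consider two independent stationary copies. Let $\mathcal E_s$ be the event that they agree at time $s$ and at no time in $[s+n_2,s+v-1]$. At most $n_2$ of $\mathcal E_1,\dots,\mathcal E_v$ can occur together, so $\Pr\{\mathcal E_1\}\le n_2/v$. These copies both start in state $k$ with probability $\omega_i(k)^2\ge\kappa\omega_i(k)$. Hence $S_i$ and $\tilde S_i$ fail to meet with probability at most $n_2/(\kappa v)$.

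For a fast source, there is a constant $n$ with $\Delta_i(n)\le\kappa$. From any two states, independent copies then agree after $n$ steps with probability at least $1/(4N)$. The meeting time therefore has a uniform exponential tail. Given everything up to slot $n_2$, whether the source is ever selected in the block is independent of the later motion of this pair. At most $m\Lambda$ sources are selected. Altogether, the probability $p_\Lambda$ of a bad run tends to zero as $\Lambda\to\infty$, uniformly over the systems of Case 3.

Compare the real and simulated reductions in a slot $t\in(v+n_1,\Lambda]$.
\begin{itemize}
\item Fast sources whose simulated age exceeds $n_1$ contribute at most $(4m/\kappa)\sum_{n>n_1}4^{-\lfloor n/n_0\rfloor}$ to the simulated reduction. This follows from \eqref{eq:pin}, since at most $m$ sources have any given age.
\item The other fast sources number at most $mn_1$. Their real and simulated beliefs agree unless the run is bad. The loss is at most $p_\Lambda mn_1\log_2(1/\kappa)$.
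\item For a slow source, the block policy knows all simulated observations, and $S_i(t)=\tilde S_i(t)$ unless the run is bad. The loss is at most $H(S_i(t)\mid\tilde S_i(t))$, which tends to zero with $p_\Lambda$ by Fano's inequality.
\end{itemize}
Reductions are nonnegative, so the first $v+n_1$ slots lose only a fraction $(v+n_1)/\Lambda$. Choose $n_1$ and $n_2$ large, and then $\Lambda$ large. The total loss per slot falls below $\eta$, which proves the claim. \hfill$\blacksquare$

\end{document}
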